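\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{overview}{Overview}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\rad}{rad}

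\begin{document}

\title[Mixed-norm Brascamp--Lieb inequalities]{Mixed-norm Brascamp--Lieb inequalities near unmixed exponents: rationality and gaussian saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Brascamp--Lieb inequality on $\R^n$, $n\geq2$, when each variable of each function has its own Lebesgue exponent. Given finite unmixed exponents satisfying the scaling condition, we prove that the inequality holds for all nearby scale-invariant mixed exponents if and only if the datum is simple and the flags defining the mixed norms are rational over it. In that case, in a possibly smaller neighbourhood, the best constant is attained by gaussians, although the associated entropy inequality has coefficients of both signs. For simple data we determine exactly which orderings of consecutive exponents are possible. If moreover the kernels are defined over $\Q$ and preserved only by scalars, the radius of finiteness is comparable to the reciprocal of the logarithmic height of the flags. We also answer a question of Bez--Gauvan--Tsuji on the Brascamp--Lieb polyhedron.
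\end{abstract}

\maketitle

\section{Background and motivation}

Given $\alpha\in(0,\infty)^m$ and a non-negative measurable function $f$ on $\R^m$, put $f^{(m)}:=f$ and
\[
f^{(j-1)}(y_1,\dots,y_{j-1}):=\bigg(\int_\R f^{(j)}(y_1,\dots,y_j)^{1/\alpha_j}\dd y_j\bigg)^{\alpha_j}.
\]
The number $\|f\|_\alpha:=f^{(0)}$ is the \emph{mixed norm} of Benedek--Panzone \cite{BP}. Throughout the paper $n\geq2$, and $\bL=(L_i)_{i\in[\ell]}$ is a family of linear surjections $L_i:\R^n\to\R^{n_i}$ with $n_i\geq1$. Mixed norms depend on coordinates, which we specify by an element $\bR=(R_i)$ of $\mathscr{R}:=\mathrm{O}(n_1)\times\dots\times\mathrm{O}(n_\ell)$. For positive exponents $\ba=(\alpha_{i,j})_{i\in[\ell],j\in[n_i]}$, with blocks $\alpha_i=(\alpha_{i,j})_j$, let $\BL(\bL,\bR,\ba)$ be the best constant in
\begin{equation}\label{e:mixed}
\int_{\R^n}\prod_{i=1}^\ell f_i(R_i^*L_ix)\dd x\leq C\prod_{i=1}^\ell\|f_i\|_{\alpha_i}.
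\end{equation}

We write $T(\bt)$ for the \emph{unmixed} exponent $\alpha_{i,j}=\theta_i$. For this choice \eqref{e:mixed} is the usual Brascamp--Lieb inequality, with constant $\BL(\bL,\bt)$. Lieb \cite{Lieb} proved that gaussians saturate it. Bennett--Carbery--Christ--Tao \cite{BCCT} proved that $\BL(\bL,\bt)<\infty$ if and only if
\begin{equation}\label{e:BCCT}
\sum_i\theta_in_i=n\qquad\text{and}\qquad\dim V\leq\sum_i\theta_i\dim(L_iV)\quad\text{for all }V\leq\R^n.
\end{equation}
We call $(\bL,\bt)$ \emph{simple} if all $\theta_i$ are positive, \eqref{e:BCCT} holds, and the inequality there is strict for $V\neq\{0\},\R^n$.

Our interest in \eqref{e:mixed} comes from work of Bez--Gauvan--Tsuji \cite{BGT}. Using geometric programming, they showed that $\BL(\bL,\bt)$ is finite precisely when $T(\bt)$ belongs to an intersection $\bigcap_{\bR\in\mathscr{R}}K(\bR)$ of basis polytopes. These polytopes have one coordinate for every pair $(i,j)$, and it is asked in \cite{BGT} for which $\bL$ their intersection contains only unmixed points. This suggests reading the other points as mixed exponents, and asking whether the two theorems above survive when one moves off the image of $T$.

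If every block of $\ba$ is non-increasing, then \eqref{e:mixed} is equivalent to an ordinary Brascamp--Lieb inequality with more maps. An ascent $\alpha_{i,j}<\alpha_{i,j+1}$, however, acts as a \emph{negative} exponent, and the problem becomes arithmetic. As an illustration, consider
\begin{equation}\label{e:example}
\int_{\R^2}f_1(s)f_2(t)f_3(s+t)g(s-\lambda t,t)\dd s\dd t\leq C\|f_1\|_{L^r}\|f_2\|_{L^r}\|f_3\|_{L^r}\|g\|_{L^p_{y_1}L^q_{y_2}},
\end{equation}
with finite exponents satisfying $\frac3r+\frac1p+\frac1q=2$. When $p\leq q$ are close to $2$, this holds for every real $\lambda$. Our results show that if $\lambda$ is irrational, then \eqref{e:example} fails whenever $p>q$. If $\lambda$ is rational, then it holds for all $p,q$ sufficiently close to $2$, and gaussians give the best constant.

Our main result, Theorem \ref{t:main}, settles the corresponding question for every $\bL$, every $\bR$ and every positive $\bt$ with $\sum_i\theta_in_i=n$. Inequality \eqref{e:mixed} holds for all scale-invariant $\ba$ near $T(\bt)$ if and only if $(\bL,\bt)$ is simple and the flags determined by $\bR$ are \emph{rational over $\bL$}. When this happens, gaussians are extremisers for all such $\ba$ sufficiently near $T(\bt)$. The usual proofs of Lieb's theorem rely on the sign of the exponents. Ours first obtains finiteness, by showing that a simple datum carries a projective geometry over a division ring. It then uses finiteness to control the large values of a near-minimiser. We do not determine the whole range of exponents for \eqref{e:mixed}. Already for \eqref{e:example}, valid exponents give sum-difference inequalities of Katz--Tao type (see Lemma \ref{l:discrete}), whose optimal form is, to our knowledge, not known.

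The closest earlier work on the arithmetic side is that of Katz--Tao \cite{KT} and Tao \cite{Tao}, which concerns Shannon entropy and projections of the plane with rational slopes. In particular, Tao showed that the sum-difference exponent of a slope $a/b$ in lowest terms, relative to the slopes $0,1,\infty$, differs from $2$ by an amount comparable to $1/\log(2+|a|+|b|)$. Theorem \ref{t:height} is a counterpart for simple data over $\Q$ of any dimension and ranks whose kernels are preserved only by scalars. On the analytic side, stability of the ordinary Brascamp--Lieb inequality has been studied by Bennett--Christ \cite{BC}, Ammari \cite{A} and Ammari--Figalli \cite{AF}, and we use two ideas that appear in \cite{A,AF}. Their theorems bound a Hellinger distance, which does not control the entropies that arise here. Gaussian saturation with entropies on both sides is known when one optimises over couplings \cite{CL} or imposes independence \cite{AJN}, but neither feature is present in \eqref{e:mixed}. As far as we know, the sharp constant is new even for \eqref{e:example}.

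\begin{overview}
In Section \ref{s:mixed} we state the main results and reduce them to a theorem about entropy. Section \ref{s:feas} treats finiteness and Section \ref{s:gauss} treats gaussian saturation. In Section \ref{s:poly} we answer the question from \cite{BGT}.
\end{overview}

\section{The mixed-norm Brascamp--Lieb constant}\label{s:mixed}

\subsection{Rational subspaces}

We say that a subspace $U\leq\R^n$ is \emph{rational over $\bL$} if it is mapped into itself by every additive\footnote{That is, $\Q$-linear. No continuity or measurability is assumed.} map $\R^n\to\R^n$ which maps each $\ker L_i$ into itself. For simple data, Proposition \ref{p:ring} describes these subspaces concretely. In the setting of Theorem \ref{t:height}, which includes \eqref{e:example}, they are just the subspaces spanned by rational vectors.

Let $L_{i,j}:\R^n\to\R^j$ consist of the first $j$ rows of $R_i^*L_i$, and write $|\ba|:=\sum_{i,j}\alpha_{i,j}$. By dilation, \eqref{e:mixed} forces $|\ba|=n$.

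\begin{theorem}\label{t:main}
Let $\bt\in(0,\infty)^\ell$ satisfy $\sum_i\theta_in_i=n$, and let $\bR\in\mathscr{R}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\BL(\bL,\bR,\ba)$ is finite for all $\ba$ with $|\ba|=n$ in some neighbourhood of $T(\bt)$.
\item[(ii)] $\BL(\bL,\bR,\ba)$ is finite and attained by centred gaussians for all $\ba$ with $|\ba|=n$ in some neighbourhood of $T(\bt)$.
\item[(iii)] $(\bL,\bt)$ is simple and every $\ker L_{i,j}$ is rational over $\bL$.
\end{itemize}
\end{theorem}

The obstruction is not confined to a neighbourhood of $T(\bt)$. The next result identifies all patterns of ascents and descents which can occur.

\begin{theorem}\label{t:order}
Let $(\bL,\bt)$ be simple, let $\bR\in\mathscr{R}$, and fix signs $\sigma_{i,j}\in\{-1,0,1\}$ for $j<n_i$. Let $\bL^+$ consist of the $L_i$ and those $L_{i,j}$ with $\sigma_{i,j}=1$. The following are equivalent.
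\begin{itemize}
\item[(i)] $\BL(\bL,\bR,\ba)<\infty$ for some $\ba$ with $\operatorname{sgn}(\alpha_{i,j}-\alpha_{i,j+1})=\sigma_{i,j}$ for all $i$ and $j<n_i$.
\item[(ii)] There are such $\ba$, arbitrarily close to $T(\bt)$, for which the constant is finite and attained by centred gaussians.
\item[(iii)] $\ker L_{i,j}$ is rational over $\bL^+$ whenever $\sigma_{i,j}=-1$.
\end{itemize}
\end{theorem}

\subsection{The constant in terms of entropy}

A random vector $X$ is \emph{admissible} if it has a density, a finite second moment and a finite differential entropy $h(X)$. Linear surjections preserve admissibility, and $X$ will always denote an admissible vector in $\R^n$. The following is the mixed-norm version of the duality of Carlen--Cordero-Erausquin \cite{CC}.

\begin{proposition}\label{p:dual}
Put $c_{i,j}:=\alpha_{i,j}-\alpha_{i,j+1}$, where $\alpha_{i,n_i+1}:=0$. Then
\begin{equation}\label{e:dual}
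\log\BL(\bL,\bR,\ba)=\sup_X\bigg(h(X)-\sum_{i,j}c_{i,j}h(L_{i,j}X)\bigg).
\end{equation}
If a centred gaussian attains the supremum, then centred gaussians attain the constant.
\end{proposition}

\begin{proof}
For a given $i$, write $Y=R_i^*L_iX$. Summation by parts gives
\[
\sum_jc_{i,j}h(L_{i,j}X)=\sum_j\alpha_{i,j}h(Y_j\,|\,Y_1,\dots,Y_{j-1}).
\]
Let $F$ denote the integrand in \eqref{e:mixed}.

Given $X$, let $q_j$ be the conditional density of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and take $f_i=\prod_jq_j^{\alpha_{i,j}}$. Then $\|f_i\|_{\alpha_i}=1$, and Jensen's inequality gives
\[
\log\int F\geq h(X)+\E\log F(X)=h(X)-\sum_{i,j}c_{i,j}h(L_{i,j}X).
\]
This proves one inequality in \eqref{e:dual}. If $X$ is a centred gaussian then so are the $f_i$, so the last assertion will follow as well.

For the other inequality, monotone convergence allows us to assume that each $f_i$ has bounded support and finitely many values, and to integrate over a ball $B$ with $\int_BF>0$. If $X$ has density proportional to $1_BF$, then $\log\int_BF=h(X)+\E\log F(X)$. The function $(f_i^{(j)}/f_i^{(j-1)})^{1/\alpha_{i,j}}$ is a probability density in $y_j$, so Gibbs' inequality gives
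\[
\E\log f_i^{(j)}(Y)+\alpha_{i,j}h(Y_j\,|\,Y_1,\dots,Y_{j-1})\leq\E\log f_i^{(j-1)}(Y).
\]
These expectations are finite by downward induction on $j$, because the $f_i^{(j)}$ are bounded. Summing over $i$ and $j$ completes the proof.
\end{proof}

In particular, the constant in Theorem \ref{t:main}(ii) is given by
\[
\BL(\bL,\bR,\ba)^{-2}=\min_{\Sigma\succ0}\frac{\prod_{i,j}\det(L_{i,j}\Sigma L_{i,j}^*)^{\alpha_{i,j}-\alpha_{i,j+1}}}{\det\Sigma}.
\]

Now adjoin to $\bL$ further linear surjections $L_k:\R^n\to\R^{n_k}$, $\ell<k\leq m$, and set $\theta_k:=0$ for these $k$. For $\bc\in\R^m$, with entries of either sign, define
\[
\F_{\bc}(X):=\sum_{k=1}^mc_kh(L_kX)-h(X).
\]
Rationality always refers to the original family $\bL=(L_i)_{i\in[\ell]}$.

\begin{theorem}\label{t:entropy}
Let $(\bL,\bt)$ be simple.
\begin{itemize}
\item[(a)] Suppose that every $\ker L_k$ is rational over $\bL$. If $\bc$ is sufficiently close to $\bt$ and $\sum_kc_kn_k=n$, then $\F_{\bc}$ has a minimum. Its minimisers are exactly the translates and dilates of one centred gaussian.
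\item[(b)] Let $\bc\in\R^m$ be such that $\F_{\bc}$ is bounded below. If $c_k\leq0$ for every $k$ for which $\ker L_k$ is not rational over $\bL$, then all these $c_k$ vanish.
\end{itemize}
\end{theorem}

Part (b) is proved in Section \ref{s:feas} and part (a) in Section \ref{s:gauss}.

\begin{proof}[Proof of Theorem \ref{t:main}]
Proposition \ref{p:dual} and Theorem \ref{t:entropy}(a) show that (iii) implies (ii), and clearly (ii) implies (i). Assume (i). Let $P_V$ be the orthogonal projection onto a subspace $V$, test \eqref{e:dual} on the gaussian with covariance $\id+tP_V$, and let $t\to\infty$. We find that
\[
\dim V\leq\sum_{i,j}\alpha_{i,j}\omega_{i,j},\qquad\omega_{i,j}:=\dim(L_{i,j}V)-\dim(L_{i,j-1}V)\in\{0,1\},
\]
for all $\ba$ near $T(\bt)$ with $|\ba|=n$, where $L_{i,0}:=0$. If equality holds at $T(\bt)$, the right-hand side is constant on the hyperplane $|\ba|=n$. Then all $\omega_{i,j}$ coincide and $\dim V\in\{0,n\}$. Thus $(\bL,\bt)$ is simple.

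Given $i$ and $j<n_i$, alter two of the coefficients belonging to $T(\bt)$ by setting
\begin{equation}\label{e:perturb}
c_{i,j}=-\eps,\qquad c_{i,n_i}=\theta_i+\eps j/n_i.
\end{equation}
The corresponding $\ba$ satisfies $|\ba|=n$ and $\|\ba-T(\bt)\|_\infty\leq\eps$. For small $\eps>0$, Theorem \ref{t:entropy}(b) shows that $\ker L_{i,j}$ is rational over $\bL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:order}]
Give the new maps of $\bL^+$ small positive exponents, and multiply $\bt$ by the factor which restores scaling. Since \eqref{e:BCCT} involves only finitely many distinct inequalities, this makes $\bL^+$ into a simple datum with exponents as close to $(\bt,0)$ as we wish. For this datum, Theorem \ref{t:entropy}(b) shows that (i) implies (iii). If (iii) holds, apply Theorem \ref{t:entropy}(a) with small negative coefficients for the maps with $\sigma_{i,j}=-1$, adjusting $c_{1,n_1}$ to preserve scaling. This gives (ii), which implies (i).
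\end{proof}

\section{Feasibility}\label{s:feas}

In this section $(\bL,\bt)$ is simple, and $\gamma_0>0$ is the minimum of $\sum_i\theta_i\dim(L_iV)-\dim V$ over $V\neq\{0\},\R^n$. Terms written $O(1)$ are bounded independently of the random vector, but may depend on the subspaces and maps involved.

\subsection{Tight subspaces}

By Proposition \ref{p:dual}, the deficit
\[
\delta(X):=\F_{\bt}(X)+\log\BL(\bL,\bt)
\]
is non-negative. Let $h(X/U)$ be the entropy of the orthogonal projection of $X$ onto $U^\perp$, with $h(X/\R^n):=0$. Then $h(L_kX)=h(X/\ker L_k)+O(1)$. Put
\[
e_X(U):=h(X/U)-\frac{\codim U}{n}h(X).
\]
Submodularity of entropy gives
\begin{equation}\label{e:submod}
e_X(U\cap U')+e_X(U+U')\leq e_X(U)+e_X(U')+O(1).
\end{equation}
Let $\kappa(U)$ be the infimum of all $\kappa\geq0$ for which $e_X(U)\leq\kappa\delta(X)+O(1)$. We call $U$ \emph{tight} if $\kappa(U)<\infty$. By a \emph{lattice} we mean a family of subspaces which is closed under sums and intersections and contains $\{0\}$ and the whole space.

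\begin{lemma}\label{l:lower}
There is $C_0$ such that $e_X(U)\geq-C_0\delta(X)-O(1)$ for every $U\leq\R^n$. The tight subspaces form a lattice which contains $\ker L_i$ for each $i\in[\ell]$.
\end{lemma}

\begin{proof}
Let $k=\codim U\geq1$ and $\eps=\min\{\gamma_0,1\}/2n$. Give $L_i$ the exponent $(1-\eps k/n)\theta_i$, and give the projection onto $U^\perp$ the exponent $\eps$. This datum satisfies \eqref{e:BCCT}, so
\[
h(X)\leq(1-\eps k/n)(h(X)+\delta(X))+\eps h(X/U)+O(1).
\]
This is the lower bound, with $C_0=1/\eps$. Combining it with $\sum_i\theta_ie_X(\ker L_i)=\delta(X)+O(1)$ shows that the kernels are tight. Combining it with \eqref{e:submod} shows that sums and intersections of tight subspaces are tight.
\end{proof}

\subsection{Lattices containing the kernels}

An \emph{atom} of a lattice is a minimal nonzero element.

\begin{proposition}\label{p:frame}
Let $\G$ be a lattice containing $\ker L_i$ for each $i\in[\ell]$. Then there is a linear identification $\R^n=E^r$, with $r\geq2$, such that the coordinate subspaces $E_1,\dots,E_r$ are atoms of $\G$ and each subspace $\{y:y_1=y_a\}$ belongs to $\G$.
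\end{proposition}

The first step of the proof borrows the construction of the weight filtration from Haiden--Katzarkov--Kontsevich--Pandit \cite{HKKP}.

\begin{proof}
\emph{Step 1: $\R^n$ is a sum of atoms.} For $A\subseteq B$ in $\G$, write $A\trianglelefteq B$ if $B$ is the sum of $A$ and some elements of $\G$ which cover $A$. If the top element of a modular lattice of finite length is a join of atoms, then so is every element \cite[Chapter IV]{Birkhoff}. For $U\in\G$, the interval $[A\cap U,B\cap U]$ is isomorphic to $[A,A+(B\cap U)]$. Hence $A\trianglelefteq B$ implies $A\cap U\trianglelefteq B\cap U$. Also, if $D$ covers $A$, then $D+A'$ covers or equals $A+A'$. Hence $A\trianglelefteq B$ and $A'\trianglelefteq B'$ imply $A+A'\trianglelefteq B+B'$.

Consider increasing right-continuous families $(F_t)_{t\in\R}$ in $\G$ which run from $\{0\}$ to $\R^n$ and satisfy $F_t\trianglelefteq F_{t+1}$ for all $t$. A maximal chain with jumps at consecutive integers is an example. The \emph{weights} $w_1,\dots,w_n$ of $F$ are defined by $\dim F_t=\#\{k:w_k\leq t\}$. Given $\eps>0$, choose $F$ for which $\sum_kw_k^2$ is within $\eps^2$ of its infimum. After translating $t$ we may assume that $\sum_kw_k=0$.

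For $U\in\G$ there is a basis $(b_k)$ of $\R^n$, containing a basis of $U$, such that $F_t=\operatorname{span}\{b_k:w_k\leq t\}$. Put $w(U):=\sum_{b_k\in U}w_k$. By the first paragraph, $F_t+(U\cap F_{t+\eps})$ is another family of the same kind. Its weights are obtained by subtracting $\eps$ from those $w_k$ with $b_k\in U$. The choice of $F$ therefore gives $w(U)\leq n\eps$. On the other hand, since the weights sum to zero,
\[
w(U)=\int_\R\Big(\frac{\dim U}{n}\dim F_t-\dim(U\cap F_t)\Big)\dd t.
\]
For $U=\ker L_i$ the integrand equals $\dim(L_iF_t)-\frac{n_i}{n}\dim F_t$. Consequently
\[
n\eps\sum_i\theta_i\geq\int_\R\Big(\sum_i\theta_i\dim(L_iF_t)-\dim F_t\Big)\dd t\geq\gamma_0\big(\max_kw_k-\min_kw_k\big).
\]
For small $\eps$ there is thus a $t$ with $F_t=\{0\}$ and $F_{t+1}=\R^n$. It follows that $\R^n=E_1\oplus\dots\oplus E_r$ for some atoms $E_a$.

\emph{Step 2: identification of the atoms.} Write $y=(y_1,\dots,y_r)$ and $E_J:=\sum_{a\in J}E_a$. For $a\neq b$ and a linear map $\lambda:E_b\to E_a$, put $\Gamma_{ab}(\lambda):=\{y:y_a=\lambda y_b\}$. Given $U\in\G$, take $J\subseteq[r]$ maximal with $U\cap E_J=\{0\}$. Every atom $E_b$ meets $U+E_J$ nontrivially, and so lies in it. Hence $U\oplus E_J=\R^n$, that is,
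\begin{equation}\label{e:echelon}
U=\Big\{y:y_a=\sum_{b\notin J}\lambda_{ab}y_b\text{ for all }a\in J\Big\}
\end{equation}
for some linear maps $\lambda_{ab}$. Any subspace of this form satisfies
\begin{equation}\label{e:entries}
\begin{split}
\Gamma_{ab}(\lambda_{ab})&=\big(U\cap(E_J+E_b)\big)+E_{[r]\setminus\{a,b\}},\\
U&=\sum_{b\notin J}\Big((E_J+E_b)\cap\bigcap_{a\in J}\Gamma_{ab}(\lambda_{ab})\Big).
\end{split}
\end{equation}
So it belongs to $\G$ if and only if all the $\Gamma_{ab}(\lambda_{ab})$ do.

If $\Gamma=\Gamma_{ab}(\lambda)\in\G$, then $\ker\lambda=\Gamma\cap E_b$ and $\im\lambda=(\Gamma+E_b)\cap E_a$ belong to $\G$. Thus $\lambda$ is zero or invertible. Write $a\sim b$ if $a=b$ or $\Gamma_{ab}(\lambda)\in\G$ for some invertible $\lambda$. For distinct $a,b,c$ we have
\begin{equation}\label{e:mult}
\big(\Gamma_{ab}(\lambda)\cap\Gamma_{bc}(\mu)\big)+E_b=\Gamma_{ac}(\lambda\mu),
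\end{equation}
and also $\Gamma_{ab}(\lambda)=\Gamma_{ba}(\lambda^{-1})$ for invertible $\lambda$. So $\sim$ is an equivalence relation.

Let $J'$ be one of its classes, $V'=E_{J'}$ and $V''=E_{[r]\setminus J'}$. By \eqref{e:echelon}, each $\ker L_i$ is the sum of its intersections with $V'$ and $V''$. Hence $\dim(L_iV')+\dim(L_iV'')=n_i$, and simplicity forces $V''=\{0\}$. We may therefore identify every $E_a$ with $E:=E_1$ in the required way. Finally, if $r=1$ then all kernels are zero, and every line gives equality in \eqref{e:BCCT}. This is impossible because $n\geq2$.
\end{proof}

\subsection{Sufficiency of rationality}

From now on $\G$ is the lattice of subspaces which are both tight and rational over $\bL$. We fix coordinates as in Proposition \ref{p:frame} and put $d:=\dim E$.

\begin{proposition}\label{p:ring}
Every subspace which is rational over $\bL$ is tight. Moreover, there is a division subring $\Delta$ of $\operatorname{End}_\R(E)$ such that the rational subspaces are exactly those of the form \eqref{e:echelon} with all $\lambda_{ab}\in\Delta$.
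\end{proposition}

We use the classical constructions of addition and multiplication in projective geometry (see \cite{vN}). They need three coordinates, whereas $r$ may equal $2$. We create an extra one by taking a conditionally independent copy, a familiar device in the theory of sum-difference inequalities \cite{KT,Tao}.

\begin{proof}
\emph{Step 1: an extra coordinate.} Write $X=(Y_1,\dots,Y_r)$. Let $Y_{r+1}$ be a conditionally independent copy of $Y_r$ given $Y_1,\dots,Y_{r-1}$, and put $\widetilde X=(Y_1,\dots,Y_{r+1})$, an admissible vector in $E^{r+1}$. Let $\pi,\pi':E^{r+1}\to E^r$ omit $y_{r+1}$ and $y_r$ respectively. Both $\pi\widetilde X$ and $\pi'\widetilde X$ have the law of $X$. For $W\leq E^{r+1}$ set
\[
\widetilde e_X(W):=h(\widetilde X/W)-\frac{\codim W}{n}h(X),
\]
and define $\widetilde\kappa(W)$ from $\widetilde e_X$ and $\delta(X)$ as before. Then $\widetilde\kappa(\pi^{-1}U)=\widetilde\kappa(\pi'^{-1}U)=\kappa(U)$.

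Let $U_0=\pi'(W\cap E_{r+1})\leq E_r$. Conditional independence gives
\[
\widetilde e_X(W\cap E_{r+1})=e_X(U_0)-e_X(E_r)+O(1).
\]
Since $\widetilde e_X(E_{r+1})=O(1)$, submodularity applied to $W$ and $E_{r+1}$ yields
\[
\widetilde e_X(W)\geq e_X(\pi W)+e_X(U_0)-e_X(E_r)-O(1)\geq-C_1\delta(X)-O(1),
\]
where $C_1:=2C_0+\kappa(E_r)+1$. Using submodularity again,
\begin{equation}\label{e:cost}
\max\{\widetilde\kappa(W\cap W'),\widetilde\kappa(W+W')\}\leq\widetilde\kappa(W)+\widetilde\kappa(W')+C_1.
\end{equation}
Hence $\widetilde\kappa$ is finite on the lattice $\widetilde\G$ generated by $\pi^{-1}\G$ and $\pi'^{-1}\G$.

An additive map preserving the kernels also preserves each $E_a$ and each $\{y_1=y_a\}$. It therefore acts on all coordinates by one additive map of $E$. The same action on $E^{r+1}$ preserves every member of $\widetilde\G$. We conclude that $U\in\G$ if and only if $\pi^{-1}U\in\widetilde\G$.

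\emph{Step 2: the ring.} The lattice $\widetilde\G$ contains the subspaces $\{y_a=0\}$, $E_a$ and $\Gamma_{1a}(1)$ of $E^{r+1}$, and hence all $\Gamma_{ab}(1)$ by \eqref{e:mult}. There are at least three indices, so \eqref{e:mult} also shows that
\[
\Delta:=\{\lambda\in\operatorname{End}_\R(E):\Gamma_{ab}(\lambda)\in\widetilde\G\}
\]
does not depend on the pair $a\neq b$, and is closed under multiplication. It is closed under subtraction because, for distinct $a,b,c$,
\begin{equation}\label{e:subtract}
\begin{split}
\big(\Gamma_{ab}(\lambda)\cap\{y_c=0\}\big)+\big(\Gamma_{ac}(1)\cap\{y_b=0\}\big)&=\{y_a=\lambda y_b+y_c\},\\
\big(\{y_a=\lambda y_b+y_c\}\cap\Gamma_{ab}(\mu)\big)+E_a&=\Gamma_{cb}(\mu-\lambda).
\end{split}
\end{equation}
By Step 1, for $a,b\leq r$ we have $\lambda\in\Delta$ if and only if the subspace $\Gamma_{ab}(\lambda)$ of $E^r$ lies in $\G$. We saw that such a $\lambda$ is zero or invertible, and its inverse then lies in $\Delta$. So $\Delta$ is a division ring. By \eqref{e:entries}, $\G$ consists of the subspaces \eqref{e:echelon} with entries in $\Delta$.

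\emph{Step 3: rational subspaces lie in $\G$.} For $z\in\Delta^r$ and $v\in E$, write $zv=(z_1v,\dots,z_rv)$. For any $U\leq E^r$ define
\[
U_*:=\{z\in\Delta^r:zE\subseteq U\},\qquad U^\circ:=\sum_{z\in U_*}zE\subseteq U.
\]
Since $U_*$ is a right $\Delta$-subspace, we can choose $J=J(U)\subseteq[r]$ with $\Delta^r=U_*\oplus\Delta^J$. Then $U^\circ$ has the form \eqref{e:echelon} with this $J$ and entries in $\Delta$. Thus $U^\circ\in\G$ and $\codim U^\circ=d\,\#J$.

Suppose that $U$ is rational and $y\in U$. Write $y=\sum_sz^{(s)}v_s$, where $z^{(s)}\in\Delta^r$ and the $v_s\in E$ are linearly independent over $\Delta$. Given $s$ and $v\in E$, some $\Delta$-linear map of $E$ sends $v_s$ to $v$ and the other $v_{s'}$ to $0$. Acting on all coordinates, it preserves every member of $\G$. In particular it preserves the kernels, and hence $U$. So $z^{(s)}v\in U$ for all $v$, which gives $y\in U^\circ$. Therefore $U=U^\circ\in\G$.
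\end{proof}

If $\sum_kc_kn_k=n$, then
\begin{equation}\label{e:difference}
\F_{\bc}(X)-\F_{\bt}(X)=\sum_k(c_k-\theta_k)\Big(h(L_kX)-\frac{n_k}{n}h(X)\Big).
\end{equation}
When all $\ker L_k$ are rational, Lemma \ref{l:lower} and Proposition \ref{p:ring} now give
\begin{equation}\label{e:relative}
|\F_{\bc}(X)-\F_{\bt}(X)|\leq C\|\bc-\bt\|_\infty(1+\delta(X)),
\end{equation}
with $C$ independent of $\bc$ and $X$. In particular, $\F_{\bc}$ is bounded below for such $\bc$ near $\bt$.

\subsection{Necessity of rationality}

Put $L_0:=\id$, $n_0:=n$ and $c_0:=-1$, and let $H$ denote Shannon entropy. The following transfer from differential to Shannon entropy is of a standard kind; compare Makkuva--Wu \cite{MW}. It does not use simplicity.

\begin{lemma}\label{l:discrete}
If $\F_{\bc}$ is bounded below, then $\sum_{k=0}^mc_kn_k=0$,
\[
\sum_{k=0}^mc_kH(L_kZ)\geq0\qquad\text{and}\qquad\sum_{k=0}^mc_k\dim_\Q(L_kW)\geq0
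\]
for every random vector $Z$ taking finitely many values and every finite-dimensional $\Q$-subspace $W$ of $\R^n$.
\end{lemma}

\begin{proof}
The first claim follows by dilating $X$. Let $B$ be uniform on the unit ball and independent of $Z$. For small $t>0$,
\[
h(L_k(Z+tB))=H(L_kZ)+h(L_kB)+n_k\log t.
\]
So $\sum_kc_kH(L_kZ)$ is bounded below independently of $Z$. Replace $Z$ by $\sum_{s=1}^Nt_sZ_s$, where the $Z_s$ are independent copies and the $t_s$ increase rapidly. This multiplies each $H(L_kZ)$ by $N$, so the lower bound may be taken to be $0$. Finally, let $(b_s)$ be a basis of $W$ and let $Z$ be uniform on $\{\sum_sm_sb_s:m_s\in[N]\}$. Then $H(L_kZ)=\dim_\Q(L_kW)\log N+O(1)$, and we let $N\to\infty$.
\end{proof}

Given a finite set $S$ of real $d\times d$ matrices containing the identity, let $A_N$ be the $\Q$-span of all products of $N$ elements of $S$, and put $D_N:=\dim_\Q A_N$. The entries of these products are integer polynomials of degree at most $N$ in finitely many fixed numbers. So $D_N$ grows at most polynomially, and
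\begin{equation}\label{e:folner}
\liminf_{N\to\infty}D_{N+1}/D_N=1.
\end{equation}
Similar sets appear in \cite{KL} and \cite{Tao}.

\begin{proof}[Proof of Theorem \ref{t:entropy}(b)]
For $0\leq k\leq m$, let $U_k=\ker L_k$ and $J_k=J(U_k)$, in the notation of Step 3 above. If $U_k$ is rational, then $d\,\#J_k=n_k$. Otherwise $U_k^\circ\neq U_k$, and $d\,\#J_k\geq n_k+1$.

Let $S\subseteq\Delta$ consist of $1$ and the entries in \eqref{e:echelon} of the rational $U_k$. If $z\in\Delta^r\setminus(U_k)_*$, then $\{v:zv\in U_k\}$ is a proper real subspace of $E$. Since $A:=\bigcup_NA_N$ is countable, there is $v\in E$ such that, for all $k$ and all $z\in A^r$, the condition $zv\in U_k$ implies $z\in(U_k)_*$. Put $W_N:=(A_Nv)^r$.

The map $z\mapsto L_k(zv)$ is injective on $A_N^{J_k}$, so $\dim_\Q(L_kW_N)\geq D_N\,\#J_k$ for every $k$. If $U_k$ is rational, then $L_k$ has the same kernel as $y\mapsto(y_a-\sum_b\lambda_{ab}y_b)_{a\in J_k}$, and so $\dim_\Q(L_kW_N)\leq D_{N+1}\,\#J_k$. Apply Lemma \ref{l:discrete} to $W_N$, multiply by $d/D_N$, and pass to the limit along a sequence realising \eqref{e:folner}. Using the sign hypothesis, we obtain
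\[
0\leq\sum_{k=0}^mc_kn_k+\sum_{U_k\text{ not rational}}c_k=\sum_{U_k\text{ not rational}}c_k.
\]
Hence every term in the last sum vanishes.
\end{proof}

\subsection{The radius of finiteness}

A subspace $U$ is \emph{defined over $\Q$} if it is spanned by rational vectors. Its \emph{height} $\hgt(U)\geq1$ is then the covolume of $U\cap\mathbb{Z}^n$ in $U$, with $\hgt(\{0\}):=1$. Let $\rad(\bR)$ be the supremum of those $\eps\in[0,\min_i\theta_i]$ such that $\BL(\bL,\bR,\ba)<\infty$ whenever $|\ba|=n$ and $\|\ba-T(\bt)\|_\infty<\eps$.

\begin{theorem}\label{t:height}
Let $(\bL,\bt)$ be simple. Suppose that the $\ker L_i$ are defined over $\Q$, and that scalars are the only linear maps preserving all of them. Then a subspace is rational over $\bL$ if and only if it is defined over $\Q$. If all $\ker L_{i,j}$ are defined over $\Q$ and $\hgt(\bR)$ is the largest of their heights, then
\[
\frac{C^{-1}}{\log(2\hgt(\bR))}\leq\rad(\bR)\leq\frac{C}{\log(2\hgt(\bR))},
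\]
where $C$ depends only on $\bt$ and the $\ker L_i$. For all other $\bR$ we have $\rad(\bR)=0$.
\end{theorem}

\begin{proof}
An additive map of $\R^n=\Q^n\otimes_\Q\R$ is a finite sum $\sum_sB_s\otimes\phi_s$, where the $B_s$ are rational matrices and the $\phi_s$ are additive maps of $\R$ which are linearly independent over $\Q$. Suppose that it preserves $\ker L_i$. For rational vectors $u\in\ker L_i$ and $u'\perp\ker L_i$ we get $\sum_s\langle B_su,u'\rangle\phi_s=0$, so each $B_s$ preserves $\ker L_i$. Thus the additive maps preserving all kernels are exactly the maps $\id\otimes\phi$. They preserve every subspace defined over $\Q$. Conversely, if they preserve $U$ and $\sum_st_su_s\in U$, with $u_s\in\Q^n$ and the $t_s$ independent over $\Q$, then each $u_s$ lies in $U$. This proves the first claim, and the last one follows from Theorem \ref{t:main}.

We may therefore use the standard coordinates in Proposition \ref{p:ring}, with $E=\R$ and $\Delta=\Q$. Put $k(\lambda):=\max_{a\neq b}\widetilde\kappa(\Gamma_{ab}(\lambda))$. By \eqref{e:mult}, \eqref{e:cost} and \eqref{e:subtract},
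\[
\max\{k(\lambda\mu),k(\mu-\lambda)\}\leq k(\lambda)+k(\mu)+C,\qquad k(\lambda^{-1})=k(\lambda).
\]
Doubling or adding $1$ thus increases $k$ by at most a constant. Binary expansion gives $k(a/b)\leq C\log(2\max\{|a|,|b|\})$ for integers $a$ and $b\neq0$. Up to sign, the entries of $U$ in \eqref{e:echelon} are ratios of maximal minors of a basis of $U\cap\mathbb{Z}^n$, and these minors are integers of size at most $\hgt(U)$. By \eqref{e:entries} and \eqref{e:cost}, $\kappa(U)\leq C\log(2\hgt(U))$. The lower bound on $\rad(\bR)$ now follows from \eqref{e:difference} and Lemma \ref{l:lower}.

For the upper bound we may assume that $\hgt(\bR)$ is large. It is then the height of some $U=\ker L_{i,j}$ with $j<n_i$. Let $N$ be the largest integer with $(\sqrt nN)^n\leq\hgt(U)$, and let $Z$ be uniform on $[N]^n$. By Hadamard's inequality, $U$ does not contain $n-j$ independent integer vectors of length less than $\sqrt nN$. So each fibre of $L_{i,j}$ in $[N]^n$ lies in an affine subspace of dimension $n-j-1$, and $H(L_{i,j}Z)\geq(j+1)\log N$. Also $H(L_{i'}Z)\leq n_{i'}\log N+C$ for all $i'\in[\ell]$, because $L_{i'}$ has the same kernel as a fixed integer matrix. For $0<\eps<\rad(\bR)$, Lemma \ref{l:discrete} applied to \eqref{e:perturb} gives $\eps\log N\leq C$.
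\end{proof}

\begin{remark}
The theorem applies to \eqref{e:example}, with $\bt=(\frac13,\frac13,\frac13,\frac12)$. It also applies to the projections $\R^3\to\R^2$ along the four diagonals of $[-1,1]^3$, with $\theta_i=\frac38$. In the latter case $\rad(\bR)$ is positive on a countable dense subset of $\mathscr{R}$ and zero elsewhere. This is in contrast to the H\"older continuity of the unmixed constant discussed in \cite{BGT}.
\end{remark}

\section{Gaussian saturation}\label{s:gauss}

\subsection{Simple geometric data}

Let $(\bL,\bt)$ be simple, and let $P_k^0$ be the orthogonal projection onto $(\ker L_k)^\perp$. By \cite[Propositions 3.6 and 5.2]{BCCT}, a linear change of variables makes the datum geometric, meaning that
\[
\sum_{i=1}^\ell\theta_iP_i^0=\id.
\]
We assume this, and also that every $L_k$ has orthonormal rows. These normalisations change $\F_{\bc}$ only by a constant. The geometric Brascamp--Lieb inequality \cite{Ball,Barthe}, in entropic form, states that $h(X)\leq\sum_ia_ih(P_iX)$ whenever $a_i\geq0$ and the $P_i$ are orthogonal projections with $\sum_ia_iP_i=\id$. Here $h(P_iX)$ is computed in $\im P_i$. In particular $\delta=\F_{\bt}$, and $\delta$ vanishes at the standard gaussian vector $G$.

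We shall work with orthogonal projections $P_k$ and real numbers $c_k$ such that
\begin{equation}\label{e:near}
\|P_k-P_k^0\|\leq\eps_0,\qquad|c_k-\theta_k|\leq\eps_0,\qquad\sum_{k=1}^mc_kP_k=\id,
\end{equation}
where $\eps_0$ is small, and we put $\F(X):=\sum_kc_kh(P_kX)-h(X)$.

Unless indicated otherwise, integrals and norms in this section refer to the standard gaussian measure $\gamma$. For a function $u$, write $u_k$ for its conditional expectation given $P_kx$, and $u_0:=u$. Let $\psi(t):=t\log t-t+1$, and for $u\geq0$ put $\Ent(u):=\int\psi(u)$. Jensen's inequality gives $0\leq\Ent(u_k)\leq\Ent(u)$. If $X$ has law $g\,\mathrm{d}\gamma$, then the second moments cancel by \eqref{e:near}, and
\begin{equation}\label{e:Ent}
\F(X)=\Ent(g)-\sum_{k=1}^mc_k\Ent(g_k).
\end{equation}
Similarly, if $a_i\geq0$ and $\sum_ia_iP_i\preceq\id$, then
\begin{equation}\label{e:gaussBL}
\sum_ia_i\Ent(g_i)\leq\Ent(g),\qquad\gamma\Big(\bigcap_iA_i\Big)\leq\prod_i\gamma(A_i)^{a_i},
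\end{equation}
where $A_i$ is any measurable set depending only on $P_ix$. For the first inequality, complete $\sum_ia_iP_i$ to the identity by rank-one terms and use the geometric inequality. For the second, take $g$ proportional to the indicator of the intersection.

For $I\subseteq[\ell]$, put $\Theta_I:=\sum_{i\in I}\theta_i$ and $\mu_I:=\|\sum_{i\in I}\theta_iP_i^0\|$ (the operator norm), so that $\mu_I\leq\min\{1,\Theta_I\}$. Let $\mathcal{N}$ be the span of $1,x_1,\dots,x_n$ and $|x|^2-n$. Part (b) below is a form of the Hermite spectral gap used in \cite{A,AF}.

\begin{lemma}\label{l:gap}
\leavevmode
\begin{itemize}
\item[(a)] If $\Theta_I\leq1$ then $\mu_I<1$. If $\Theta_I\geq1$ then $\mu_I<\Theta_I$.
\item[(b)] There is $\beta<1$ such that, for small $\eps_0$, we have $\sum_{i=1}^\ell\theta_i\|u_i\|_2^2\leq\beta\|u\|_2^2$ for all $u\perp\mathcal{N}$.
\end{itemize}
\end{lemma}

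\begin{proof}
If $V$ is invariant under $P_1^0,\dots,P_\ell^0$, then taking traces on $V$ gives equality in \eqref{e:BCCT}. So $V$ is $\{0\}$ or $\R^n$.

For (a) we need only exclude $\mu_I=\Theta_I=1$. In that case a top eigenvector $v$ satisfies $P_i^0v=v$ for $i\in I$ and $P_i^0v=0$ for $i\in[\ell]\setminus I$. It would span an invariant line.

For (b), identify the Hermite polynomials of degree $q$ with symmetric $q$-tensors. Then $u\mapsto u_i$ acts as $P_i^{\otimes q}$. For a symmetric matrix $A$, in the Hilbert--Schmidt norm,
\[
\sum_i\theta_i\|P_i^0AP_i^0\|^2\leq\sum_i\theta_i\|P_i^0A\|^2=\|A\|^2.
\]
Equality forces $A$ to commute with $P_1^0,\dots,P_\ell^0$, and hence to be scalar. Applying this to the slices of a symmetric $3$-tensor gives $\sum_i\theta_i\|(P_i^0)^{\otimes3}A\|^2\leq\|A\|^2$, with equality only if $A_{abc}=\delta_{ab}v_c$ for some $v$. In that case $v_c=A_{aac}=A_{caa}=0$ for $a\neq c$, so $A=0$. By compactness and continuity, (b) holds for traceless symmetric matrices and for symmetric $3$-tensors. For $q>3$, use $\|P_i^{\otimes q}A\|\leq\|(P_i^{\otimes3}\otimes\id)A\|$ and apply the case $q=3$ to slices.
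\end{proof}

\subsection{Near-minimisers}

If $X$ has Lebesgue density $f$, define
\[
\eta(X):=\inf_{a\in\R^n,\,t>0}\int_{\R^n}\big(\sqrt f-\sqrt{\gamma_{a,t}}\big)^2\dd x,
\]
where $\gamma_{a,t}$ is the density of $a+\sqrt tG$. The infimum is attained, because $\sqrt{\gamma_{a,t}}$ tends weakly to $0$ in $L^2(\mathrm{d}x)$ as $(a,\log t)\to\infty$.

The next result turns a crude global bound into a sharp local one.

\begin{proposition}\label{p:local}
There exist $\eps_0,b_0>0$ with the following property. Suppose that \eqref{e:near} holds and that $\F\geq-1$ on all admissible vectors. Then $\F(X)\geq b_0\eta(X)$ whenever $\eta(X)\leq\eps_0$.
\end{proposition}

We first prepare a pointwise inequality. Fix $\tau\in(0,1)$ such that $(1+\tau)\beta\leq1$, and such that $(1+\tau)\Theta_I<1$ whenever $\Theta_I<1$. Put $a_i:=(1+\tau)\theta_i$. For $t\in[0,\infty)^\ell$ and $s\in\R^\ell$ define $\Psi(t):=\sum_i\theta_i\psi(t_i)$ and
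\[
B(t):=\prod_it_i^{a_i}-1-\sum_ia_i(t_i-1),\qquad Q(s):=\frac12\Big(\sum_ia_is_i\Big)^2-\frac12\sum_ia_is_i^2.
\]

\begin{lemma}\label{l:pointwise}
There are $0<\rho'<\rho<1$ with the following property. Let $\chi(t)$ be obtained by truncating each $t_i-1$ to $[-\rho,\rho]$, and put $I(t):=\{i:|t_i-1|>\rho'\}$. If $\Theta_{I(t)}<1$, then
\[
B(t)\leq Q(\chi(t))+\tfrac\tau2\Psi(t).
\]
\end{lemma}

\begin{proof}
By Taylor's theorem we may choose $\rho$ so that $B(\boldsymbol{1}+s)\leq Q(s)+\frac\tau4\Psi(\boldsymbol{1}+s)$ when $\|s\|_\infty\leq\rho$. Put $\bar t=\boldsymbol{1}+\chi(t)$. Since $\Psi(\bar t)\leq\Psi(t)$, it suffices to prove $B(t)\leq B(\bar t)+\frac\tau4\Psi(t)$. We may assume that $t\neq\bar t$, and then $1+|t|\leq C_\rho\Psi(t)$.

Let $I=I(t)$, and let $t^I$ and $\bar t^I$ be obtained by setting the coordinates outside $I$ equal to $1$. As $\sum_{i\in I}a_i<1$, both $B(t)-B(t^I)$ and $B(\bar t)-B(\bar t^I)$ are $O(\rho'(1+|t|))$. Now $-B(t^I)$ is the difference between the arithmetic mean and the geometric mean $\mathrm{GM}$ of the numbers $t_i$, $i\in I$, and $1$, with weights $a_i$ and $1-\sum_{i\in I}a_i$. Its derivative in $t_i$ is $a_i(1-\mathrm{GM}/t_i)$. So it does not increase as the largest of these numbers are lowered or the smallest are raised. Truncation can be carried out by such continuous moves, whence $B(t^I)\leq B(\bar t^I)$. It remains to take $\rho'$ small.
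\end{proof}

\begin{proof}[Proof of Proposition \ref{p:local}]
Here $C$ and $b_1,b_2$ denote positive constants independent of $X$, $\eps_0$, $P_k$ and $c_k$, and $o(\cdot)$ refers to the limit $\eps_0\to0$, uniformly in everything else.

Both $\F$ and $\eta$ are invariant under translation and dilation. We may thus assume that $\eta:=\eta(X)$ is attained at $(a,t)=(0,1)$. We may also assume $\eta>0$, since $\F(G)=0$. Let $g\,\mathrm{d}\gamma$ be the law of $X$ and put $\varphi:=2(\sqrt g-1)$. Differentiating in $a$ and $t$ shows that $\varphi$ is orthogonal to $x_1,\dots,x_n$ and $|x|^2-n$. Also
\[
\|\varphi\|_2^2=4\eta,\qquad g-1=\varphi+\tfrac14\varphi^2,\qquad\int\varphi=-\eta.
\]

By Lemma \ref{l:gap}(a), there is $\sigma>0$ such that, for small $\eps_0$,
\begin{equation}\label{e:sigma}
\Theta_I\geq(1+2\sigma)\Big\|\sum_{i\in I}\theta_iP_i\Big\|\qquad\text{whenever }\Theta_I\geq1.
\end{equation}
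Set $M:=\eta^{-\sigma/\sum_ia_i}$, which we may assume is at least $4$, and split
\[
g=w+u,\qquad w:=g1_{\{g\leq M\}},\qquad p:=\int u.
\]
On $\{g>M\}$ we have $(\sqrt g-1)^2\leq g\leq4(\sqrt g-1)^2$, and in general $\psi(t)\geq(\sqrt t-1)^2$. Hence
\begin{equation}\label{e:peta}
p\leq4\eta,\qquad\eta\leq\Ent(w)+p.
\end{equation}
Conditional expectation is a contraction, so $\|\varphi_k\|_2^2\leq4\eta$ and $\|w_k-1-\varphi_k\|_1\leq5\eta$. It follows that
\begin{equation}\label{e:small}
\int\min\{|w_k-1|,|w_k-1|^2\}\leq C\eta.
\end{equation}

\emph{Step 1: the bounded part.} We claim that
\begin{equation}\label{e:step1}
\Ent(w)-\sum_{k=1}^mc_k\Ent(w_k)\geq b_1\Ent(w)-o(\eta).
\end{equation}
Write $\boldsymbol{w}=(w_1,\dots,w_\ell)$. Integrating the inequality $s\log t\leq\psi(s)+t-1$, with $s=w$ and $t=\prod_iw_i^{a_i}$, gives
\[
\sum_{i=1}^\ell a_i\Ent(w_i)\leq\Ent(w)+\int B(\boldsymbol{w}).
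\]
Let $\Omega$ be the set where $\Theta_{I(\boldsymbol{w})}\geq1$. By \eqref{e:small}, each set $\{|w_i-1|>\rho'\}$ has measure at most $C\eta$. Apply \eqref{e:gaussBL} to each $I$ with $\Theta_I\geq1$, using the exponents $\theta_i/\|\sum_{i'\in I}\theta_{i'}P_{i'}\|$, $i\in I$. By \eqref{e:sigma} this gives $\gamma(\Omega)\leq C\eta^{1+2\sigma}$. Since $0\leq w_i\leq M$, we have $B(\boldsymbol{w})-Q(\chi(\boldsymbol{w}))\leq C\eta^{-\sigma}$ everywhere. Using Lemma \ref{l:pointwise} outside $\Omega$, we obtain
\begin{equation}\label{e:afterB}
\Big(1+\frac\tau2\Big)\sum_{i=1}^\ell\theta_i\Ent(w_i)\leq\Ent(w)+\int Q(\chi(\boldsymbol{w}))+C\eta^{1+\sigma}.
\end{equation}

Let $\chi^i$ be the $i$th component of $\chi(\boldsymbol{w})$, which is a function of $P_ix$. Put $\xi:=\sum_i\theta_i\chi^i$, and write $\xi=\xi'+\xi''$ with $\xi'\in\mathcal{N}$ and $\xi''\perp\mathcal{N}$. By Lemma \ref{l:gap}(b),
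\[
\|\xi''\|_2^2=\sum_i\theta_i\langle\chi^i,(\xi'')_i\rangle\leq\Big(\beta\sum_i\theta_i\|\chi^i\|_2^2\Big)^{1/2}\|\xi''\|_2.
\]
Since $(1+\tau)\beta\leq1$, we deduce that
\[
2\int Q(\chi(\boldsymbol{w}))=(1+\tau)^2\|\xi\|_2^2-(1+\tau)\sum_i\theta_i\|\chi^i\|_2^2\leq(1+\tau)^2\|\xi'\|_2^2.
\]
By \eqref{e:small} and the bounds preceding it, $\|\chi^i-\varphi_i\|_1\leq C\eta$ and $\|\chi^i-\varphi_i\|_2\leq C\eta^{1/2}$. Thus $\|\chi^i-\varphi_i\|_{4/3}\leq C\eta^{3/4}$. Each $\zeta\in\{1,x_1,\dots,x_n,|x|^2-n\}$ lies in $L^4$, so
\[
\langle\xi,\zeta\rangle=\Big\langle\varphi,\sum_i\theta_i\zeta_i\Big\rangle+O(\eta^{3/4}).
\]
For $\zeta=1$ the main term is $O(\eta)$. For the other $\zeta$ we have $\|\sum_i\theta_i\zeta_i-\zeta\|_2=o(1)$, because $\sum_i\theta_iP_i=\id+o(1)$, and also $\langle\varphi,\zeta\rangle=0$. Therefore $\|\xi'\|_2^2=o(\eta)$, and the right-hand side of \eqref{e:afterB} is at most $\Ent(w)+o(\eta)$. As $c_k=\theta_k+o(1)$ and $0\leq\Ent(w_k)\leq\Ent(w)$, this proves \eqref{e:step1}.

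\emph{Step 2: the large part.} Put $S_k:=\Ent(g_k)-\Ent(w_k)$ for $0\leq k\leq m$. We claim that
\begin{equation}\label{e:step2}
S_0-\sum_{k=1}^mc_kS_k\geq p-o(\eta).
\end{equation}
We may assume $p>0$. Put $\Lambda:=\log(1/p)$. For $I\subseteq[\ell]$, let $u^I$ be the restriction of $u$ to the set where $\{i\in[\ell]:u_i>1\}=I$, and let $p_I:=\int u^I$. We discard those $I$ with $p_I=0$, and set $D_k^I:=\Ent((u^I)_k/p_I)$. The law $p_I^{-1}u^I\,\mathrm{d}\gamma$ is admissible, and $u^I/p_I\geq M/p$ wherever $u^I\neq0$. By \eqref{e:Ent} and the hypothesis $\F\geq-1$,
\begin{equation}\label{e:D}
D_0^I-\sum_{k=1}^mc_kD_k^I\geq-1,\qquad D_0^I\geq\log M+\Lambda.
\end{equation}

The function $t\log t$ is superadditive, and $\sum_Ip_I\log p_I=-p\Lambda+O(p)$. This gives a lower bound for $S_k$. For an upper bound, convexity gives $S_k\leq\int u_k\log g_k$, and Gibbs' inequality gives $\int(u^I)_k\log g_k\leq p_ID_k^I$. Together,
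\begin{equation}\label{e:crude}
\sum_Ip_I(D_k^I-\Lambda)-Cp\leq S_k\leq\sum_Ip_ID_k^I\qquad(0\leq k\leq m).
\end{equation}
For $i\in[\ell]$ we need a better upper bound. We have
\[
\log g_i\leq\log_+u_i+\log\Big(1+\frac{w_i}{\max\{u_i,1\}}\Big).
\]
Using $\log(1+t)\leq\sqrt t$, \eqref{e:peta} and \eqref{e:small}, the integral of the last term against $u_i$ is at most
\[
p\log3+\int_{\{w_i>2\}}\sqrt{u_iw_i}\leq C\sqrt{p\eta}.
\]
Moreover $\int u_i\log_+u_i=\int u\log_+u_i=\sum_{I\ni i}\int(u^I)_i\log u_i$. Gibbs' inequality, now with the probability density $u_i/p$, yields
\begin{equation}\label{e:fine}
S_i\leq\sum_{I\ni i}p_I(D_i^I-\Lambda)+C\sqrt{p\eta}\qquad(i\in[\ell]).
\end{equation}
Use \eqref{e:fine} for $i\in[\ell]$, where $c_i>0$. Use \eqref{e:crude} for $k=0$, and for $k>\ell$, where $c_k=o(1)$. We get
\begin{equation}\label{e:Xi}
S_0-\sum_{k=1}^mc_kS_k\geq\sum_Ip_I\Xi_I-o(p\Lambda)-C\sqrt{p\eta},
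\end{equation}
where
\[
\Xi_I:=D_0^I-\sum_{i\in I}c_iD_i^I-\sum_{k>\ell}c_kD_k^I+(\Theta_I-1)\Lambda.
\]

If $\Theta_I>1$, the first inequality in \eqref{e:D} gives $\Xi_I\geq(\Theta_I-1)\Lambda-1$. If $\Theta_I\leq1$, then $\mu_I<1$ and $\mu_I\leq\Theta_I$, while \eqref{e:gaussBL} gives $\sum_{i\in I}c_iD_i^I\leq(\mu_I+o(1))D_0^I$. Since $0\leq D_k^I\leq D_0^I$, the second inequality in \eqref{e:D} gives
\[
\Xi_I\geq(1-\mu_I-o(1))(\log M+\Lambda)-(1-\Theta_I)\Lambda\geq\tfrac12(1-\mu_I)\log M-o(\Lambda).
\]
Let $s:=\log(1/\eta)$, which tends to infinity as $\eps_0\to0$. As $\Lambda\geq s-\log4$, in both cases $\Xi_I\geq b_2s-o(\Lambda)$. Finally,
\[
p\Lambda=ps+p\log(\eta/p)\leq ps+\eta,\qquad\sqrt{p\eta}\leq p\sqrt s+\eta/\sqrt s.
\]
So the right-hand side of \eqref{e:Xi} is at least $(b_2-o(1))ps-o(\eta)$, which proves \eqref{e:step2}.

Adding \eqref{e:step1} and \eqref{e:step2}, and using \eqref{e:Ent} and \eqref{e:peta}, we conclude that $\F(X)\geq(\min\{b_1,1\}-o(1))\eta$.
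\end{proof}

\subsection{From local to global}

We pass from the local estimate to a global one by gaussian convolution, as in \cite{AF}. This is done only for the unperturbed functional, and \eqref{e:relative} then transfers the conclusion.

\begin{proof}[Proof of Theorem \ref{t:entropy}(a)]
Let $Y=\sqrt tG$ be independent of $X$, and put $X_t=X+Y$. Then $h(X)+h(Y)=h(X_t)+h(X\,|\,X_t)$ and
\[
h(L_iX)+h(L_iY)\geq h(L_iX_t)+h(L_iX\,|\,X_t).
\]
Since $\delta(Y)=0$ and $\delta$ is non-negative on the conditional laws of $X$, we get $\delta(X_t)\leq\delta(X)$. This is the entropic form of Ball's inequality (see \cite[Lemma 6.1]{BCCT}). The density of $X_t$ is continuous in $L^1(\mathrm{d}x)$ for $t\geq0$, and $X_t/\sqrt t\to G$ in total variation as $t\to\infty$. So $\eta(X_t)$ is continuous and tends to $0$. If $\eta(X)>\eps_0$, there is thus a $t$ with $\eta(X_t)=\eps_0$. Proposition \ref{p:local}, with $P_k=P_k^0$ and $\bc=\bt$, now gives
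\begin{equation}\label{e:stab}
\delta(X)\geq b_0\min\{\eta(X),\eps_0\}\qquad\text{for all }X.
\end{equation}

In the rest of the proof, $o(1)$ refers to $\bc\to\bt$ with $\sum_kc_kn_k=n$. Let $\Sigma_{\bc}$ minimise $\F_{\bc}(\Sigma^{1/2}G)$ over the compact set of symmetric matrices with $\det\Sigma=1$ and $\|\Sigma-\id\|\leq\frac12$. By \eqref{e:stab}, the only minimiser for $\bc=\bt$ is $\id$, so $\Sigma_{\bc}\to\id$. By dilation invariance, for $\bc$ near $\bt$ the matrix $\Sigma_{\bc}$ is a local minimiser among all covariance matrices.

Write $X=\Sigma_{\bc}^{1/2}X'$, and let $P_k=P_k^0+o(1)$ be the orthogonal projection onto $\im(\Sigma_{\bc}^{1/2}L_k^*)$. Then
\[
\F_{\bc}(X)-\F_{\bc}(\Sigma_{\bc}^{1/2}G)=\sum_kc_kh(P_kX')-h(X')=\F(X'),
\]
because the two sides differ by a constant and both vanish at $X'=G$. Differentiating in the covariance at $X'=G$ gives $\sum_kc_kP_k=\id$, so \eqref{e:near} holds. Since $\F_{\bc}(\Sigma_{\bc}^{1/2}G)\leq\F_{\bc}(G)=0$, estimate \eqref{e:relative} gives
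\[
\F(X')\geq\F_{\bc}(X)\geq\tfrac12\delta(X)-o(1)\geq-1
\]
for all $X$. Thus Proposition \ref{p:local} applies.

Suppose that $\F(X')\leq0$. Then $\delta(X)=o(1)$, so $\eta(X)=o(1)$ by \eqref{e:stab}. Since $\Sigma_{\bc}\to\id$, the triangle inequality gives $\eta(X')=o(1)$, uniformly in such $X$. For $\bc$ near $\bt$, Proposition \ref{p:local} therefore forces $\eta(X')=0$. Hence $\F(X')>0$ unless $X'$ has the law of some $a+\sqrt tG$, in which case $\F(X')=0$.
\end{proof}

\section{The Brascamp--Lieb polyhedron}\label{s:poly}

Simplicity is not assumed in this section. Let $\mathcal{P}(\bL)$ be the set of $\bt\in[0,\infty)^\ell$ with $\BL(\bL,\bt)<\infty$, and put $m_i(V):=\dim(V\cap\im L_i^*)$. Since $\dim(L_iV^\perp)=n_i-m_i(V)$, condition \eqref{e:BCCT} is equivalent to scaling together with
\begin{equation}\label{e:dualBCCT}
\sum_i\theta_im_i(V)\leq\dim V\qquad\text{for all }V\leq\R^n.
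\end{equation}
Let $K(\bR)$ be the convex hull of the indicator vectors of those sets of pairs $(i,j)$ for which the vectors $L_i^*R_ie_j$ form a basis of $\R^n$, and put $\mathcal{K}:=\bigcap_{\bR\in\mathscr{R}}K(\bR)$. Bez--Gauvan--Tsuji \cite[Section 4]{BGT} proved that $T(\mathcal{P}(\bL))\subseteq\mathcal{K}$, with equality for the coordinate projections studied by Finner \cite{Finner}. They asked for a characterisation of equality.

\begin{theorem}\label{t:question}
We have $T(\mathcal{P}(\bL))=\mathcal{K}$ if and only if, for each $i$ with $n_i\geq2$, one of the following holds.
\begin{itemize}
\item[(i)] $\theta_i=0$ for all $\bt\in\mathcal{P}(\bL)$.
\item[(ii)] Some $V$ with $0<m_i(V)<n_i$ gives equality in \eqref{e:dualBCCT} for all $\bt\in\mathcal{P}(\bL)$.
\end{itemize}
In particular, equality fails if $(\bL,\bt)$ is simple for some $\bt$ and some $n_i\geq2$.
\end{theorem}

\begin{proof}
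By Edmonds' theorem \cite{Edmonds}, $K(\bR)$ consists of the $\ba\geq0$ with $|\ba|=n$ such that, for every $V$, the sum of those $\alpha_{i,j}$ with $L_i^*R_ie_j\in V$ is at most $\dim V$. For each $i$, at most $m_i(V)$ of these vectors lie in $V$, and any set of $m_i(V)$ indices occurs for some $R_i$. Let $s_i(\ba,q)$ be the sum of the $q$ largest entries of $\alpha_i$. Then $\mathcal{K}$ is given by $\ba\geq0$, $|\ba|=n$ and
\begin{equation}\label{e:K}
\sum_is_i(\ba,m_i(V))\leq\dim V\qquad\text{for all }V\leq\R^n.
\end{equation}

Let $\ba\in\mathcal{K}$, and let $\theta_i$ be the mean of $\alpha_i$. As $s_i(\ba,q)\geq q\theta_i$, we have $\bt\in\mathcal{P}(\bL)$. If (i) holds then $\alpha_i=0$. If (ii) holds then $s_i(\ba,q)=q\theta_i$ for some $0<q<n_i$, so $\alpha_i$ is constant. The stated condition therefore gives $\ba=T(\bt)$.

Conversely, suppose that (i) and (ii) fail for some $i$ with $n_i\geq2$. Then $\mathcal{P}(\bL)$ is non-empty, and we take $\bt$ in its relative interior. We have $\theta_i>0$, and each of the finitely many distinct inequalities \eqref{e:dualBCCT} with $0<m_i(V)<n_i$ is strict. For small $\eps>0$, adding $(\eps,-\eps,0,\dots,0)$ to the $i$th block of $T(\bt)$ gives a point of $\mathcal{K}$ outside the image of $T$.
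\end{proof}

The two sets in this theorem correspond to the two monotone orderings of the exponents in \eqref{e:mixed}.

\begin{theorem}
Let $\ba$ have positive entries.
\begin{itemize}
\item[(a)] If every block of $\ba$ is non-increasing, then $\BL(\bL,\bR,\ba)$ is finite for every $\bR$ if and only if $\ba\in\mathcal{K}$.
\item[(b)] If every block of $\ba$ is non-decreasing, then $\BL(\bL,\bR,\ba)$ is finite for every $\bR$ if and only if $\ba\in T(\mathcal{P}(\bL))$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) all $c_{i,j}$ are non-negative. By Proposition \ref{p:dual}, the constant is the ordinary Brascamp--Lieb constant for the maps $L_{i,j}$ and exponents $c_{i,j}$. It is finite exactly when $|\ba|=n$ and $\sum_{i,j}c_{i,j}\dim(V\cap\im L_{i,j}^*)\leq\dim V$ for all $V$. The maximum of this sum over $\bR$ is
\[
\sum_{i,j}c_{i,j}\min\{j,m_i(V)\}=\sum_is_i(\ba,m_i(V)),
\]
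so (a) follows from \eqref{e:K}.

In case (b) sufficiency is clear. For necessity, let $S\subseteq\R$ consist of $1$ and the entries of the $L_i$, and let $W=A_N^n$ with $A_N$ as in \eqref{e:folner}. Choose $R_i$ so that the entries of its first column are linearly independent over the countable field $\Q(S)$. Then $L_{i,j}$ and $L_i$ have the same kernel in $W$ for every $j\in[n_i]$. As $\sum_jc_{i,j}=\alpha_{i,1}$, Lemma \ref{l:discrete} gives
\[
nD_N\leq\sum_i\alpha_{i,1}\dim_\Q(L_iW)\leq D_{N+1}\sum_i\alpha_{i,1}n_i.
\]
By \eqref{e:folner}, $\sum_i\alpha_{i,1}n_i\geq n=|\ba|$. Since $\alpha_{i,1}$ is the smallest entry of its block, all blocks are constant. Hence $\ba\in T(\mathcal{P}(\bL))$.
\end{proof}

\end{document}
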